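# Relative accuracy on a simplex: approximation thresholds for forms with prescribed monomial shapes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov showed that a square-free form of fixed degree, with coefficients of arbitrary signs, can be maximized over the standard simplex to any fixed relative accuracy in polynomial time. We determine what happens when other monomials are allowed. Fix a degree $m\ge2$ and a non-empty set $\Lambda$ of partitions of $m$. Consider forms in $n$ variables with a positive maximum, in which the exponents of each monomial form a partition from $\Lambda$. We define an explicit exponent $\theta(\Lambda)$. If $0<\theta<\infty$, a search over the faces with at most $m$ vertices gives approximation ratio $O(n^\theta)$, and ratio $n^{\theta-\epsilon}$ is NP-hard. If $\theta=\infty$, ratio $2^{n^d}$ is NP-hard for every fixed $d$. The value $\theta=0$ occurs only when $\Lambda$ is a single partition with equal parts, and then an approximation scheme exists. As $m$ and $\Lambda$ vary, the finite exponents are exactly $0$, $1$ and the rational numbers $\theta\ge2$.

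**Keywords:** Polynomial optimization, standard simplex, relative accuracy, Newton polytope, sparse solutions, hardness of approximation.

## 1 Introduction

**Motivation.** Let $f$ be a form of degree $m$, and let $f^*>0$ be its maximum over the standard simplex. Nesterov [11, Lemma 3] proved that, if all monomials of $f$ are square-free, then the grid with denominator $k>m$ contains a point $x$ with

$$f(x)\ \ge\ \frac{k!}{(k-m)!\,k^m}\,f^*. \tag{1.1}$$

(We state his results for maximization.) This bound does not depend on the dimension, or on the signs and sizes of the coefficients. In [11] it appears as a special case in which higher degree causes no difficulty. We ask which other monomials can be allowed, and at what cost.

Most work on the grid measures the error against the range $f^*-\min f$. In that sense approximation schemes exist for quadratic forms [2] and for all forms of fixed degree [6]; see [7, 8, 1] for later developments. A single large negative coefficient can make the range much greater than $f^*$, so these results do not answer our question. On the negative side, deciding the sign of $f^*$ is NP-hard for general quadratic forms [9, 10]. We know of no earlier result that locates the approximation threshold for the classes between these extremes.

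We answer the question for every class defined by the *shapes* of its monomials. For example, $x_i^2x_j$ with $i\ne j$ has shape $(2,1)$. The table shows some cases. The positive exponents in it are optimal unless P = NP.

| Allowed shapes | Ratio attainable in polynomial time |
|---|---|
| $(1,1,1)$ | $1+\epsilon$, by (1.1) |
| $(2,1)$ | $O(n)$ |
| $(2,1)$ and $(1,1,1)$ | not even $2^{n^d}$, unless P = NP |
| $(3,3)$ | $1+\epsilon$, in time polynomial in $\ln\frac1\epsilon$ |
| $(4,1,1)$ | $O(n^2)$ |
| $(4,1,1)$ and $(3,3)$ | $O(n^4)$ |
| $(8,1,1)$ and $(5,5)$ | $O(n^{8/3})$ |

If P $\ne$ NP, the square-free class turns out to be the only one that has an approximation scheme but no fully polynomial one. Adding any other shape to it destroys approximability.

The result is similar in spirit to the classification of constraint satisfaction problems in [5]. Two ideas in the proofs are classical. A vertex of the Newton polytope can be made to dominate by rescaling the variables; see [14] for an algorithmic use. A non-vertex gives a non-negative form through the arithmetic-geometric mean inequality [13]. Our reductions start from the hardness of the stable set problem [4, 15].

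**Contents.** Section 2 defines the exponent, states the classification, and finds all values of the exponent. Section 3 proves the upper bounds by drawing a random monomial one variable at a time. Section 4 constructs forms on which all sparse points are poor. Section 5 converts these forms into NP-hard instances.

**Notation.** We write $[n]=\{1,\dots,n\}$, $e_i$ for the coordinate vectors, $\bar e$ for the all-ones vector, $t^-=\max\{0,-t\}$, and $\mathcal E$ for expectation. Put

$$\Delta_n=\{x\in R^n_+:\langle\bar e,x\rangle=1\},\qquad \mathcal I_n(m)=\{\alpha\in Z^n_+:\langle\bar e,\alpha\rangle=m\}.$$

The support of a vector is denoted by $\operatorname{supp}$. We use $x^\alpha=\prod_i x_i^{\alpha_i}$, with $0^0=1$, and $\alpha!=\prod_i\alpha_i!$. For a form $f$ in $n$ variables,

$$f^*=\max_{x\in\Delta_n}f(x),\qquad f^{[k]}=\max\{f(x):\ x\in\Delta_n,\ |\operatorname{supp}x|\le k\}.$$

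## 2 Shapes and their exponent

Fix $m\ge2$. A *shape* is a partition $\lambda=(\lambda_1\ge\dots\ge\lambda_\ell\ge1)$ of $m$, and $\ell$ is its *length*. The shape of $\alpha\in\mathcal I_n(m)$ is the sorted list of its non-zero entries. Fix a non-empty set $\Lambda$ of shapes. Let $\mathcal A_n$ be the set of all $\alpha\in\mathcal I_n(m)$ with shape in $\Lambda$, and let $\mathcal F_n$ be the space of forms

$$f(x)=\sum_{\alpha\in\mathcal A_n}f_\alpha x^\alpha .$$

Constants denoted by $C$ depend only on $\Lambda$.

An algorithm has *ratio* $\rho(n)$ if, given $f\in\mathcal F_n$ with rational coefficients and $f^*>0$, it returns a rational point $x\in\Delta_n$ with $f(x)\ge f^*/\rho(n)$. We call a ratio NP-hard if attaining it in polynomial time implies P = NP.

Call $\Lambda$ *independent* if each $\lambda\in\Lambda$ is a vertex of $\operatorname{Conv}\mathcal A_\ell$, where $\ell$ is the length of $\lambda$. Otherwise call it *dependent*.

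Suppose that $\Lambda$ is independent. For each $\lambda\in\Lambda$ fix $w\in R^\ell$ such that

$$\langle\lambda-\beta,w\rangle\ge1\quad\forall\beta\in\mathcal A_\ell\setminus\{\lambda\},\qquad w\le-\bar e. \tag{2.1}$$

The first condition can be met because $\lambda$ is a vertex. The second can then be met because $\langle\lambda-\beta,\bar e\rangle=0$. Put $\kappa=-\langle\lambda,w\rangle>0$. For $\nu\in R^\ell_+$ consider the linear program

$$\theta_\lambda(\nu)=\min_{u\in R^\ell}\Big\{\langle\bar e,\nu\rangle-\langle\lambda,u\rangle:\ \ u\le\nu,\ \ \langle\lambda-\beta,u\rangle\ge\sum_{j:\,\beta_j=0}\nu_j\ \ \forall\beta\in\mathcal A_\ell\Big\}. \tag{2.2}$$

A large multiple of $w$ is feasible, and the constraint $u\le\nu$ bounds the objective from below. Hence the minimum exists. Also $\theta_\lambda(0)=0$.

The program has the following meaning. Suppose that the $j$th variable of a monomial of shape $\lambda$ has $n^{\nu_j}$ copies. We keep one copy and multiply it by $n^{u_j}$. The constraints keep the point bounded and prevent other monomials from dominating ours. The objective is the exponent of the loss.

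Define the *exponent* of $\Lambda$ by

$$\theta=\theta(\Lambda)=\begin{cases}\max\limits_{\lambda\in\Lambda}\ \max\limits_{\nu\in\{0,1\}^\ell}\theta_\lambda(\nu),&\Lambda\text{ independent},\\[2mm] \ell-1,&\Lambda\text{ dependent, all shapes of the same length }\ell,\\[1mm] \infty,&\Lambda\text{ dependent, with shapes of different lengths}.\end{cases}$$

The objective and constraints of (2.2) are linear in $(u,\nu)$, so $\theta_\lambda$ is convex and positively homogeneous. Thus, in the independent case,

$$\theta_\lambda(\nu)\le T\theta\qquad\forall\nu\in[0,T]^\ell. \tag{2.3}$$

The following theorem is our main result. Its proof is completed in Section 5.

**Theorem 1** *Fix $m\ge2$ and a non-empty set $\Lambda$ of shapes.*

1. *If $\theta=0$, then $\Lambda=\{(a,\dots,a)\}$ for some $a$. For $a\ge2$, ratio $1+\epsilon$ is attainable in time polynomial in the input length and $\ln\frac1\epsilon$. For $a=1$, it is attainable in polynomial time for each fixed $\epsilon>0$, but not in time polynomial in the input length and $\frac1\epsilon$, unless P = NP.*
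2. *If $0<\theta<\infty$, then ratio $Cn^\theta$ is attainable in polynomial time. For each fixed $\epsilon\in(0,\theta)$, ratio $n^{\theta-\epsilon}$ is NP-hard, even for integer coefficients bounded by a polynomial in $n$.*
3. *If $\theta=\infty$, then ratio $2^{n^d}$ is NP-hard for each fixed integer $d\ge1$.*

The assertions for $a=1$ follow from [9, 11] and are included for completeness. Let us now compute the exponent.

**Theorem 2**

1. *If $\Lambda=\{\lambda\}$, then $\theta$ is the number of parts of $\lambda$ that are smaller than $\lambda_1$.*
2. *We have $\theta=0$ if and only if $\Lambda$ consists of one shape with equal parts.*
3. *As $m$ and $\Lambda$ vary, the finite values of $\theta$ are exactly $0$, $1$ and the rational numbers $\theta\ge2$.*

**Proof:**
1\. The permutations of $\lambda$ lie on a sphere, so $\{\lambda\}$ is independent. Let $\lambda_1$ occur $b$ times. By the rearrangement inequality, the constraints indexed by $\beta$ in (2.2) say that $u_i\ge u_j$ whenever $\lambda_i>\lambda_j$.

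For any $\nu\in\{0,1\}^\ell$, the point with $u_j=\nu_j$ for $j\le b$ and $u_j=0$ for $j>b$ is feasible, with value at most $\ell-b$. If $\nu_j=0$ for $j\le b$ and $\nu_j=1$ for $j>b$, then every feasible $u$ is non-positive, and its value is at least $\ell-b$.

2\. Sufficiency follows from item 1. A dependent set contains a shape of length at least two, so its exponent is a positive integer or $\infty$. We claim that an independent set with $\theta<2$ has only one shape. Together with item 1, this gives necessity.

Adding shapes only adds constraints to (2.2). Hence, by item 1, each shape in such a set has at most one part smaller than its largest part. It is therefore determined by its largest part. Suppose that $\lambda,\mu\in\Lambda$ and $\mu_1<\lambda_1$, and let $\ell$ be the length of $\mu$. Then $\mu$ lies in the polytope

$$\{z\in[0,\lambda_1]^\ell:\ \langle\bar e,z\rangle=m\}.$$

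Each vertex of this polytope has at most one coordinate strictly between $0$ and $\lambda_1$, so it has shape $\lambda$. This contradicts independence.

3\. Finite exponents are rational, and the preceding argument shows that the only ones below $2$ are $0$ and $1$. The shapes $(1,1)$, $(2,1)$ and $(2,1,1)$ give $0$, $1$ and $2$. For positive integers $p$ and $r$, take

$$\Lambda=\{\lambda,\mu\},\qquad\lambda=(2p+2r,\ r,\ r),\qquad\mu=(p+2r,\ p+2r).$$

We show that $\theta=2+2r/p$.

Since $\mathcal A_2=\{\mu\}$, the shape $\mu$ is a vertex, and $u=\nu$ gives $\theta_\mu(\nu)\le0$. For $u=(0,-\frac1p,-\frac1p)$ and $\beta\in\mathcal A_3\setminus\{\lambda\}$ we have

$$\langle\lambda-\beta,u\rangle=\frac{\lambda_1-\beta_1}{p}\ge1 .$$

Thus $\Lambda$ is independent. Each $\beta\in\mathcal A_3$ has at most one zero entry, so this $u$ is feasible for all $\nu\in\{0,1\}^3$. Its value is at most $2+2r/p$ if $\nu\ne\bar e$. For $\nu=\bar e$, the feasible point $u+\bar e$ has the smaller value $3-m+2r/p$.

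Conversely, let $\nu=(0,1,1)$, and write a feasible point as $u=u_1\bar e-(0,d_2,d_3)$. Then $u_1\le0$. The two vectors $\beta$ of shape $\mu$ with $\beta_1>0$ give

$$(p+r)d_2-rd_3\ge1,\qquad(p+r)d_3-rd_2\ge1.$$

Hence $d_2+d_3\ge2/p$, and the objective $2-mu_1+r(d_2+d_3)$ is at least $2+2r/p$. □

## 3 Optimization over small faces

Let $i=(i_1,\dots,i_\ell)$ be a random element of $[n]^\ell$ with distribution $\pi$. Let $p_j(i_1,\dots,i_j)$ be the conditional probability of the $j$th entry given the preceding ones. We set it to zero if the conditioning event has probability zero. On the support of $\pi$ define $N_j=1/p_j$. Then

$$N_j\ge1,\qquad \pi(i)\,N_1\cdots N_\ell=1. \tag{3.1}$$

The next lemma allows us to treat $N_j$ as the number of copies of the $j$th variable, even when $\pi$ is not a product distribution. Its use of the chain rule resembles the usual proof of Shearer's entropy inequality [3].

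**Lemma 1** *For any $T\subseteq[\ell]$ and any function $\varphi\ge0$ on $[n]^T$,*

$$\mathcal E\Big[\varphi(i_T)\prod_{j\in T}N_j\Big]\le\sum_{z\in[n]^T}\varphi(z).$$

**Proof:**
The left-hand side is at most

$$\sum_{i\in[n]^\ell}\varphi(i_T)\prod_{j\notin T}p_j(i_1,\dots,i_j).$$

Fix $i_T$, and sum over the other entries in decreasing order of $j$. When we reach $i_j$, the only remaining factor that depends on it is $p_j$. The sum of this factor is at most one. □

**Theorem 3** *Let $\theta<\infty$. Then every $f\in\mathcal F_n$ with $f^*>0$ satisfies*

$$f^*\le Cn^\theta f^{[m]}.$$

**Proof:**
Let $x$ be a maximizer of $f$ on $\Delta_n$.

Suppose first that $\Lambda$ is dependent, so that all shapes have the same length $\ell$. Then $f=\sum_{|S|=\ell}f_S$, where $f_S$ is obtained by setting the variables outside $S$ to zero. By homogeneity, $f_S(x)\le f^{[m]}(\sum_{i\in S}x_i)^m$. In particular $f^{[m]}>0$, and

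$$f^*\le f^{[m]}\sum_{|S|=\ell}\ \sum_{i\in S}x_i=\binom{n-1}{\ell-1}f^{[m]}.$$

Now let $\Lambda$ be independent. We first select a face and then find a good point in it.

For each shape, add up the positive terms $f_\alpha x^\alpha$ of that shape. Let $P$ be the largest of these sums. Let $\lambda$ be the corresponding shape and $\ell$ its length. Since $f(x)>0$, both $f^*$ and the total absolute value of the negative terms are at most $|\Lambda|P$.

For a sequence $i$ of $\ell$ distinct indices and $\beta\in\mathcal A_\ell$, put

$$t_\beta(i)=f_\alpha x^\alpha,\qquad\text{where }\alpha=\sum_j\beta_je_{i_j}.$$

Represent each positive term of shape $\lambda$ as $t_\lambda(i)$ by one sequence $i$, and give this sequence the probability $\pi(i)=t_\lambda(i)/P$.

The number $t_\beta(i)$ depends only on the entries $i_j$ with $j\in\operatorname{supp}\beta$. For a given $\beta$, each monomial arises from at most $m!$ choices of these entries. Therefore Lemma 1 gives

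$$\mathcal E[N_j/n]\le1,\qquad \mathcal E[x_{i_j}N_j]\le1,\qquad \mathcal E\Big[\frac{t_\beta^-}{P}\prod_{j\in\operatorname{supp}\beta}N_j\Big]\le m!\,|\Lambda| .$$

The sum of all these non-negative random variables has expectation at most

$$K=2\ell+m!\,|\Lambda|\,|\mathcal A_\ell|.$$

Fix a sequence $i$ with $\pi(i)>0$ at which this sum is at most $K$. By (3.1), we have $P=t_\lambda N_1\cdots N_\ell$. Hence

$$1\le N_j\le Kn,\qquad x_{i_j}N_j\le K,\qquad t_\beta^-\le K\,t_\lambda\prod_{j:\,\beta_j=0}N_j. \tag{3.2}$$

Put $\nu_j=\ln N_j$, and let $u$ solve (2.2). With $\tau=\ln(2K^2)$, define

$$y_{i_j}=x_{i_j}\exp(u_j+\tau w_j),\qquad j\in[\ell],$$

and set the other coordinates of $y$ to zero. Since $u\le\nu$ and $w\le-\bar e$, (3.2) gives $y_{i_j}\le\frac1{2K}$. Thus $\langle\bar e,y\rangle\le1$. Further,

$$f(y)=\sum_{\beta\in\mathcal A_\ell}t_\beta\exp\langle\beta,u+\tau w\rangle .$$

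By (3.2), (2.2) and (2.1), the absolute value of any negative term here, divided by the term with $\beta=\lambda$, is at most

$$K\exp\Big(\sum_{j:\,\beta_j=0}\nu_j-\langle\lambda-\beta,u\rangle-\tau\Big)\le\frac1{2K}.$$

There are at most $K$ terms. Consequently, using (2.3) in the last step,

$$f(y)\ \ge\ \tfrac12\,t_\lambda\, e^{\langle\lambda,u\rangle-\tau\kappa}\ =\ \tfrac12\,Pe^{-\theta_\lambda(\nu)}(2K^2)^{-\kappa}\ \ge\ \frac{f^*}{2|\Lambda|\,(2K^2)^{\kappa}\,(Kn)^{\theta}}.$$

Scaling $y$ up to a point of $\Delta_n$ does not decrease this positive value. □

For one shape with equal parts greater than one, nothing is lost.

**Lemma 2** *Let $\Lambda=\{(a,\dots,a)\}$ with $a\ge2$. If $f\in\mathcal F_n$ and $f^*>0$, then $f^*=f^{[m]}$.*

**Proof:**
Put $b=m/a$. Let $x$ be a maximizer, and let $t=x_i>0$. The partial derivatives of $f$ at $x$ are equal on $\operatorname{supp}x$. By Euler's identity, their common value is $mf^*$. Hence the terms containing $x_i$ add up to $\frac ta\,\partial_if(x)=btf^*$. Deleting this coordinate, we get

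$$(1-bt)f^*=f(x-te_i)\le(1-t)^mf^*\le\frac{f^*}{1+mt}.$$

Thus $m-b\le bmt$, that is, $t\ge\frac{a-1}m\ge\frac1m$. So $x$ has at most $m$ non-zero coordinates. □

These bounds give algorithms. There are $O(n^m)$ faces with at most $m$ vertices, and quantifier elimination over the reals takes polynomial time when the number of variables is fixed [12]. In particular, the maximum on each such face is a root of a non-zero integer polynomial of polynomial bit size. If it is positive, it is therefore at least $2^{-\mathrm{poly}(L)}$, where $L$ is the input length. Bisection on the value, and then on the coordinates, finds a rational point $x\in\Delta_n$ with

$$f(x)\ge\frac{f^{[m]}}{1+\epsilon} \tag{3.3}$$

in time polynomial in $L$ and $\ln\frac1\epsilon$, provided that $f^{[m]}>0$.

One may ask whether a fixed grid could replace this search. The answer is simple, and it does not require any symmetry of the set of monomials.

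**Theorem 4** *Let $\mathcal A\subseteq\mathcal I_n(m)$ be arbitrary, and consider the forms $f=\sum_{\alpha\in\mathcal A}f_\alpha x^\alpha$ with $f^*>0$.*

1. *If $\operatorname{supp}\beta\not\subseteq\operatorname{supp}\alpha$ for all distinct $\alpha,\beta\in\mathcal A$, then each such $f$ takes a value of at least $\frac{m!}{m^m}f^*$ on the grid $\frac1m\mathcal I_n(m)$.*
2. *Otherwise, for every finite set $X\subset\Delta_n$, some such $f$ is non-positive on $X$.*

**Proof:**
1\. Let $v$ be the maximum on the grid. For $\alpha\in\mathcal A$ we have $f_\alpha\alpha^\alpha/m^m=f(\alpha/m)\le v$. Some coefficient is positive, so $v>0$. Thus $f_\alpha\le vm^m/\alpha!$, and the multinomial theorem gives $f^*\le vm^m/m!$.

2\. Let $\alpha\ne\beta$ and $\operatorname{supp}\beta\subseteq\operatorname{supp}\alpha$. For large $M$, the form $x^\alpha-Mx^\beta$ is non-positive on $X$. Some index $i$ has $\alpha_i<\beta_i$. The form is positive when $x_i>0$ is small enough and the other coordinates are equal. □

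If $\theta>0$ and $n\ge m$, then $\mathcal A_n$ falls under item 2. Indeed, $\Lambda$ then contains two shapes, or a shape with unequal parts.

## 4 Forms without good sparse points

Our examples are obtained by splitting variables. Take $g\in\mathcal F_\ell$ with $\ell\le m$, a vector $\nu\in\{0,1\}^\ell$, and integers $R\ge q\ge2$. Put $q_j=q^{\nu_j}$. Introduce $\ell$ groups of variables $x_{j,v}$. Group $j$ has one variable if $\nu_j=0$. It has $R$ variables if $\nu_j=1$, and we then call it *large*. Define

$$\hat g(x)=\sum_{\beta\in\mathcal A_\ell}g_\beta M_\beta(x),\qquad M_\beta(x)=\prod_{j\in\operatorname{supp}\beta}\Big(\frac1{q_j}\sum_v(q_jx_{j,v})^{\beta_j}\Big).$$

Every monomial of $M_\beta$ has the shape of $\beta$ and an integer coefficient. Thus $\hat g\in\mathcal F_n$ with $n\le mR$.

Choose any $q_j$ variables in each group $j$, give them the value $\frac1{\ell q_j}$, and set the others to zero. We obtain a point of $\Delta_n$ with

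$$\hat g(x)=\ell^{-m}g(\bar e). \tag{4.1}$$

Call a point $x\in[0,1]^n$ *$s$-thin* if it has at most $s$ non-zero coordinates in each group. Suppose that $s\le q$. In each group $j$, fix $q_j$ indices that include the support of $x$ in that group. Draw $v_j$ uniformly from these indices, independently for different $j$. Then

$$\hat g(x)=\mathcal E[g(z)],\qquad z_j=q_jx_{j,v_j}\in[0,q]. \tag{4.2}$$

In the dependent case we need a penalty that forces the coordinates of $z$ to be comparable.

**Lemma 3** *Let $\Lambda$ be dependent, and let $\ell$ be the greatest length of its shapes. There is a form $h\in\mathcal F_\ell$ with integer coefficients such that $h\ge0$ on $R^\ell_+$, $h(\bar e)=0$, and*

$$h(z)\ge(\min_jz_j)^m\qquad\text{whenever } z\ge0\text{ and }\max_jz_j>2\min_jz_j.$$

**Proof:**
Some shape $\mu\in\Lambda$, of length $r\le\ell$, is a convex combination $\sum_\beta c_\beta\beta$ of other elements of $\mathcal A_r$, with positive rational weights. Put

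$$h_0(y)=\sum_\beta c_\beta y^\beta-y^\mu .$$

For $y>0$, let $\xi_\beta=\ln y^{\beta-\mu}$. Since $\sum_\beta c_\beta\xi_\beta=0$, we have

$$h_0(y)=y^\mu\sum_\beta c_\beta\,(e^{\xi_\beta}-1-\xi_\beta), \tag{4.3}$$

and all summands are non-negative. Let $h_1(z)$ be the sum of $h_0(z_{\sigma(1)},\dots,z_{\sigma(r)})$ over all injections $\sigma:[r]\to[\ell]$. Then $h_1\in\mathcal F_\ell$, $h_1\ge0$ on $R_+^\ell$, and $h_1(\bar e)=0$.

Let $z>0$ and $z_i>2z_j$. Fix one $\beta$ in the combination. The vector $\beta-\mu$ has an entry at least $1$ and an entry at most $-1$. Take an injection sending these two positions to $i$ and $j$, and a second one with these two images exchanged. The corresponding values of $\xi_\beta$ differ by at least $2\ln2$. For one of them $|\xi_\beta|\ge\ln2$, and so $e^{\xi_\beta}-1-\xi_\beta\ge\frac16$. By (4.3), $h_1(z)\ge\frac{c_\beta}6(\min_jz_j)^m$.

It remains to take for $h$ a suitable integer multiple of $h_1$. □

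**Theorem 5** *Let $\theta>0$. There are $\ell\le m$, a non-zero $\nu\in\{0,1\}^\ell$ and a constant $C$ with the following property. For all integers $q\ge2$ and $1/\eta\ge1$, there is an explicit form $g\in\mathcal F_\ell$ with $g(\bar e)=1$ and integer coefficients bounded by $C(q/\eta)^C$, such that for $1\le s\le q\le R$ every $s$-thin point $x$ satisfies*

$$\hat g(x)\le\begin{cases}\eta+Cs^Cq^{-\theta},&\text{if }\theta<\infty,\\ \eta,&\text{if }\theta=\infty\text{ and }q\ge2^{m+1}s.\end{cases} \tag{4.4}$$

**Proof:**
*Independent case.* Choose $\lambda\in\Lambda$ and $\nu\in\{0,1\}^\ell$ with $\theta_\lambda(\nu)=\theta$. Then $\nu\neq0$. Put

$$g(z)=|\mathcal A_\ell|\,z^\lambda-\sum_{\beta\in\mathcal A_\ell\setminus\{\lambda\}}z^\beta .$$

Let $x$ be $s$-thin with $\hat g(x)>0$. Then $M_\lambda(x)>0$, so every group has a positive coordinate. Define $u$ by $q^{u_j}=q_j\max_vx_{j,v}$. Then $u\le\nu$, and

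$$b_\beta\le M_\beta(x)\le s^\ell b_\beta,\qquad\text{where }\ \log_qb_\beta=\langle\beta,u\rangle-\sum_{j\in\operatorname{supp}\beta}\nu_j .$$

Put $H=|\mathcal A_\ell|s^\ell$. Since $\hat g(x)>0$, we have $b_\beta\le Hb_\lambda$ for all $\beta\ne\lambda$. In other words,

$$\langle\lambda-\beta,u\rangle\ge\sum_{j:\,\beta_j=0}\nu_j-\log_qH .$$

By (2.1), the point $u+(\log_qH)\,w$ is feasible in (2.2). Hence $\theta\le-\log_qb_\lambda+\kappa\log_qH$, and

$$\hat g(x)\le Hb_\lambda\le H^{1+\kappa}q^{-\theta}.$$

*Dependent case.* Let $\lambda\in\Lambda$ have the greatest length, $\ell\ge2$. Let $\gamma\in\mathcal A_\ell$ be a shape of least length in $\Lambda$, followed by zeros if necessary. Take $\nu=(0,1,\dots,1)$ and

$$g(z)=2z^\lambda-z^\gamma-(2q^m/\eta)^m\,h(z),$$

with $h$ from Lemma 3. We claim that

$$g(z)\le\eta+2^{m+1}t^m-z^\gamma\qquad\forall z\in[0,q]^\ell,\quad\text{where }t=\min_jz_j. \tag{4.5}$$

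If $\max_jz_j\le2t$, this follows from $z^\lambda\le(2t)^m$ and $h\ge0$. Otherwise put $r=2q^mt/\eta$. All entries of $\lambda$ are positive, so $z^\lambda\le q^mt$. Lemma 3 then gives $g(z)+z^\gamma\le\eta r-r^m\le\eta$. This proves (4.5).

Now apply (4.2). For $j\ge2$ we have $\operatorname{Prob}\{z_j>0\}\le s/q$.

Suppose that all shapes have length $\ell$, so that $\theta=\ell-1$. We have $t\le z_1\le1$, and $t=0$ unless $z_2,\dots,z_\ell$ are all positive. Thus

$$\hat g(x)\le\eta+2^{m+1}(s/q)^{\ell-1}.$$

Suppose that the lengths differ. Then $\gamma_\ell=0$, so $z^\gamma$ and $z_\ell$ are independent. Also $t^m\le z^\gamma$, and $t=0$ when $z_\ell=0$. Thus

$$\hat g(x)\le\eta+\Big(2^{m+1}\frac sq-1\Big)\mathcal E[z^\gamma],$$

which is at most $\eta$ when $q\ge2^{m+1}s$. □

It follows, without any complexity assumption, that larger faces of fixed size do not help.

**Corollary 1** *Fix $k\ge m$. If $0<\theta<\infty$, then, as $n\to\infty$,*

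$$\inf\{f^{[k]}/f^*:\ f\in\mathcal F_n,\ f^*>0\}=\Theta(n^{-\theta}).$$

*If $\theta=\infty$ and $n\ge2^{m+1}mk$, this infimum is not positive.*

**Proof:**
The lower bound is Theorem 3. For the upper bound, take $f=\hat g$ with $R=q=\lfloor n/m\rfloor$, adding unused variables if necessary. By (4.1), $f^*\ge m^{-m}$. Apply (4.4) with $s=k$, and let $\eta\to0$. □

## 5 Hardness of approximation

Denote by $\operatorname{stab}(G)$ the stability number of a graph $G$. We use the theorem of Håstad [4], in the derandomized form due to Zuckerman [15]:

*For each fixed $\xi\in(0,\frac12)$, it is NP-hard to distinguish graphs on $R$ vertices with $\operatorname{stab}(G)\ge R^{1-\xi}$ from those with $\operatorname{stab}(G)\le R^\xi$.*

**Proof of Theorem 1:**
The description of the case $\theta=0$ is in Theorem 2. The algorithms follow from (3.3) together with Theorem 3 and Lemma 2, and from (1.1) in the square-free case.

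For the hardness statement in item 1, let $G=([R],E)$ be a non-complete graph. By the Motzkin–Straus theorem [9], the form $2\sum_{i<j,\ ij\notin E}x_ix_j$ has maximum $1-1/\operatorname{stab}(G)$ on $\Delta_R$. Multiply it by $m-2$ new variables. We obtain a square-free form of degree $m$ with maximum

$$4m^{-m}\Big(1-\frac1{\operatorname{stab}(G)}\Big).$$

An approximation with ratio $1+\frac1{2R^2}$ determines $\operatorname{stab}(G)$.

Now let $\theta>0$. Fix a rational $\xi\in(0,\frac12)$. Given a graph $G$ on $R$ vertices, put

$$q=\lceil R^{1-\xi}\rceil,\qquad s=\lfloor R^\xi\rfloor .$$

We may assume that $R$ is so large that $s\ge m$ and $q\ge2^{m+1}s$. Take $\hat g$ from Theorem 5, with $\eta$ to be chosen below. It has $n$ variables, where $R\le n\le mR$. Identify the variables of each large group with the vertices of $G$.

Since $\theta>0$, the set $\Lambda$ contains a shape of some length $r\ge2$. Let $W$ be the sum of all monomials of this shape whose variables lie in a single large group and include two adjacent vertices. Let $B$ be the sum of the absolute values of the coefficients of $\hat g$. Define

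$$\delta=\eta/B,\qquad f=\hat g-B\delta^{-m}W\ \in\mathcal F_n.$$

The coefficients of $f$ are integers bounded by a polynomial in $R/\eta$. They can be computed in time polynomial in $R$ and $\ln\frac1\eta$.

Suppose that $\operatorname{stab}(G)\ge q$. In (4.1), use a stable set of size $q$ in each large group. Then $W$ vanishes, and

$$f^*\ge m^{-m}. \tag{5.1}$$

Suppose instead that $\operatorname{stab}(G)\le s$, and let $x\in\Delta_n$ satisfy $f(x)>0$. Since $\hat g(x)\le B$, we have $W(x)<\delta^m$. Obtain $x'$ from $x$ by setting all coordinates smaller than $\delta$ to zero. In each large group, the support of $x'$ is a stable set or has fewer than $r$ elements, since otherwise some monomial of $W$ would be at least $\delta^m$ at $x$. Hence $x'$ is $s$-thin.

Each monomial changes by at most $\delta$ when we pass from $x$ to $x'$. Therefore

$$f(x)\le\hat g(x)\le\hat g(x')+\eta .$$

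By (4.4), in this case

$$f^*\le\begin{cases}2\eta+Cs^Cq^{-\theta},&\theta<\infty,\\ 2\eta,&\theta=\infty.\end{cases} \tag{5.2}$$

Run the supposed approximation algorithm on $f$ for its polynomial time bound, and evaluate $f$ at the returned point. If no point of $\Delta_n$ is returned, then $f^*\le0$, which excludes (5.1).

Let $\theta<\infty$, and let the ratio be $n^{\theta-\epsilon}$. Choose $\xi$ with $(C+\theta)\xi<\epsilon$, and put $\eta=q^{-\lceil\theta\rceil}$. The coefficients of $f$ are then polynomially bounded in $n$. In case (5.1) the returned value is at least $m^{-m}(mR)^{-\theta+\epsilon}$. In case (5.2) it is at most $(C+2)R^{-\theta+(C+\theta)\xi}$. For large $R$, this distinguishes the two cases.

Let $\theta=\infty$, and let the ratio be $2^{n^d}$. Put $\eta=\frac13m^{-m}2^{-(mR)^d}$, which has polynomial bit size. The returned value is at least $3\eta$ in case (5.1) and at most $2\eta$ in case (5.2). □

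We finish by returning to [11]. The bound (1.1) remains valid if monomials that are not square-free are allowed with *non-negative* coefficients. Indeed, let $X$ be a multinomial vector with $k$ trials whose probability vector $p$ maximizes $f$. The formula for factorial moments gives

$$\mathcal E[X^\alpha]\ge\frac{k!}{(k-m)!}\,p^\alpha,\qquad\alpha\in\mathcal I_n(m),$$

with equality for square-free $\alpha$. So $\mathcal E[f(X/k)]$ is at least the right-hand side of (1.1). For $m=2$ this is [11, Corollary 2]. Our last result shows that the sign restriction cannot be lifted for any shape.

**Corollary 2** *Let $m\ge2$, and let $\lambda$ be any shape other than $(1,\dots,1)$. For forms whose monomials are square-free or of shape $\lambda$, with coefficients of arbitrary signs, ratio $2^{n^d}$ is NP-hard for each fixed integer $d\ge1$.*

**Proof:**
Extend $\lambda$ by zeros to a vector in $R^m$. The average of its permutations is $(1,\dots,1)$. Thus the two shapes form a dependent set, and their lengths differ. Apply item 3 of Theorem 1. □
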